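\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thm}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Ftw}{\mathrm{F}^{\leftrightarrow}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}

\title{Two-way assisted quantum channel fidelity is PSPACE-hard to approximate within any constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
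\maketitle

\begin{abstract}
The best success probability of a code for a classical channel can be approximated within a factor $1-1/e$ in polynomial time. We study the fidelity of entanglement transmission over one use of a quantum channel, when sender and receiver may exchange classical messages for any number of rounds. We prove that approximating this quantity within any constant factor is PSPACE-hard. The channel is given by its Choi matrix, and its dimensions and the message dimension are part of the input. The proof establishes a PCP-type theorem for local operations and classical communication (LOCC): for every $\epsilon>0$, it is PSPACE-hard to decide whether an explicitly given test can be passed by LOCC with certainty, or only with probability at most $\epsilon$. The optimal success probability of LOCC state discrimination is likewise PSPACE-hard to approximate within any constant factor.
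\end{abstract}

\section{Introduction}

Given a description of a noisy channel, how well can an efficient algorithm estimate the performance of the best code? For classical channels, Barman and Fawzi~\cite{BF} gave a complete answer. A linear program is always within a factor $1-1/e$ of the optimal success probability, and any better factor is NP-hard.

The quantum counterpart is the channel fidelity $\mathrm{F}(\cN,M)$, the best fidelity with which half of an $M$-dimensional maximally entangled state can be sent through $\cN$. Leung and Matthews~\cite{LM} gave semidefinite relaxations for it, and Berta, Borderi, Fawzi and Scholz~\cite{BBFS} gave a converging hierarchy. Chee, Ta and Vu~\cite{CTV} used the symmetry of that hierarchy to reach additive error $\epsilon$ in time polynomial in $1/\epsilon$ and the input dimension, when $M$ and the output dimension are fixed.

These methods treat a code as a pair of maps, an encoder and a decoder. In quantum communication, however, a classical side channel is usually available, and using it in both directions is known to help~\cite{BDSW}. The relevant quantity is then the \emph{two-way assisted} fidelity $\Ftw(\cN,M)$, and a code is a protocol of local operations and classical communication (LOCC). Since LOCC is hard to describe, one usually bounds $\Ftw$ by relaxations such as PPT-preserving codes~\cite{LM}. We ask whether any efficiently computable bound can have a guarantee like the classical one.

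\paragraph*{Main result and techniques}
In an \emph{LOCC task}, a referee hands two quantum systems to Alice and Bob and keeps a purification. They run an LOCC protocol and return a classical answer. The referee then accepts or rejects, using a measurement that depends on the answer. All inputs below are explicit matrices, not circuits.

\begin{thm}
For every fixed $\epsilon\in(0,1)$, the following promise problems are PSPACE-hard under deterministic polynomial-time many-one reductions.
\begin{enumerate}
\item[(i)] Given an LOCC task, decide whether some protocol is accepted with probability $1$, or every protocol is accepted with probability at most $\epsilon$.
\item[(ii)] Given an ensemble of bipartite pure states and $\mu>0$, decide whether the optimal probability of identifying the state by LOCC is at least $\mu$ or at most $\epsilon\mu$.
\item[(iii)] Given a channel $\cN$, an integer $M$ in unary and $\mu>0$, decide whether $\Ftw(\cN,M)\ge\mu$ or $\Ftw(\cN,M)\le\epsilon\mu$.
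\end{enumerate}
\end{thm}

Hence, unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time relaxation is within a constant factor of $\Ftw$. Unless $\mathrm{NP}=\mathrm{PSPACE}$, achievability bounds of that quality do not even have short, efficiently checkable certificates in general, and neither do converse bounds. Without assistance, the code itself certifies achievability.

In our instances $M$ and both channel dimensions grow polynomially, so the fixed-dimension regime of~\cite{CTV} is not covered. In (ii) and (iii), $\mu$ is only guaranteed to be at least inverse polynomial. We claim a constant additive gap only in (i).

The reduction makes Alice and Bob play an interactive proof for a quantified Boolean formula. The difficulty is that the proof has polynomially many bits, while the players have only logarithmically many qubits and may say anything to each other. We therefore store small pieces of the proof in different blocks of a direct sum. Four ingredients make this sound.
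\begin{itemize}
\item Each round has small weight, so the players can cheat in a few rounds almost for free. We use an interactive proof in which a cheating prover must be lucky in nearly \emph{every} round.
\item LOCC imposes no order on measurements. A two-register \emph{lock} forces a choice to be recorded before an associated coin can be predicted, however many rounds are used.
\item The transcript is checked by a probabilistically checkable proof (PCP), whose queries must stay hidden until the proof is recorded. We derive the queries from a two-source extractor with one source for each player. LOCC keeps the two sources independent within each block.
\item The referee tests coherence between blocks, so the players cannot first find out which block they are in.
\end{itemize}
To obtain (iii), we hide a maximally entangled state in a subsystem of Bob's that depends on the answer.

\paragraph*{Related work}
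The closest result we know is due to Ben-Or, Hassidim and Pilpel~\cite{BHP}. They showed that a quantum verifier can check NEXP against two unentangled provers who communicate classically, which is the scaled-up analogue of NP-hardness. The idea of protecting questions by sending them in superposition is theirs. Delsol, Fawzi, Kochanowski and Ramachandran~\cite{DFKR} proved NP-hardness of approximating the optimal bias for sending one bit without assistance. Hardness of the quantum capacity for channels given by circuits appears in~\cite{BMZ}. We know of no earlier constant-gap hardness beyond NP for an explicitly given LOCC problem. For the structure of LOCC, see~\cite{CLMOW}.

Probabilistically checkable versions of PSPACE go back to Condon, Feigenbaum, Lund and Shor~\cite{CFLS}, in a model where the order of moves and the fairness of the coins are given. Our interactive proof uses the polynomials of Shamir and Shen~\cite{Sha,She}, as organized in~\cite{TV}, and strengthens the idea of round-by-round soundness~\cite{CCH}. Our agreement test follows Feige and Kilian~\cite{FK}, with a symmetry argument from~\cite{IKW}. The locks are inspired by locking of classical correlations~\cite{DHL}, and we analyse them as bi-martingales~\cite{AH}.

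\paragraph*{Organization}
Section~\ref{sec:pre} gives definitions and the results we cite. Section~\ref{sec:task} proves parts (i) and (ii), and Section~\ref{sec:channel} proves part (iii). Two classical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection*{Basic notation}
All spaces are finite dimensional, and $d_A=\dim A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $x_+=\max\{x,0\}$. Let $\ket{\Phi}=M^{-1/2}\sum_i\ket{i,i}$, and let $\Phi$ be its projector. In (i) and (ii), input entries are complex rationals times square roots of rationals. In (iii) they are complex rationals.

\subsection{Protocols, tasks and channel fidelity}
A \emph{protocol} on $A\otimes B$ is a finite rooted tree. Each node $u$ carries operators $a_u\succeq0$ on $A$ and $b_u\succeq0$ on $B$, and the root carries $(I,I)$. At each internal node one player moves. If Alice moves, the operators $a_{u'}$ of the children sum to $a_u$, and $b_{u'}=b_u$. Bob's moves are symmetric. Here $a_u\otimes b_u$ is the measurement effect of the history $u$. These trees describe exactly the LOCC measurements with finitely many rounds and outcomes. Infinite protocols are limits of finite ones~\cite{CLMOW}, so they do not change the suprema below.

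A \emph{task} consists of a density operator $\rho$ on $A\otimes B$ and operators $0\preceq H_\lambda\preceq\rho$, indexed by finitely many \emph{answers} $\lambda$. The operator $H_\lambda$ is the unnormalized state of $AB$ on the event that the referee's measurement for $\lambda$ accepts. The optimal acceptance probability is
\[
\val=\sup\sum_{\text{leaves }u}\tr\big[H_{\lambda(u)}(a_u\otimes b_u)\big],
\]
where the supremum is over protocols with an answer $\lambda(u)$ at each leaf. In our tasks $H_\lambda=h_\lambda h_\lambda^*$, with a specified decomposition $h_\lambda=\sum_v\varphi_{\lambda,v}\otimes\chi_{\lambda,v}$. By the triangle inequality,
\begin{equation}\label{eq:valplus}
\val\le\val^+:=\sup\sum_{\text{leaves }u}\Big(\sum_v\|a_u^{1/2}\varphi_{\lambda(u),v}\|\,\|b_u^{1/2}\chi_{\lambda(u),v}\|\Big)^2 .
\end{equation}

We define $\Ftw(\cN,M)$ as the supremum of $\tr[\Phi\sigma]$ over the states $\sigma$ that can be prepared from a product state by one use of $\cN$, with LOCC before and after it. By teleportation, this is also the best fidelity of transmitting half of $\ket\Phi$.

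\subsection{Three known constructions}

\begin{proposition}[Mutually unbiased bases~\cite{WF}]\label{pro:mub}
If $D$ is a power of two, one can compute, in time polynomial in $D$, a family of $D$ orthonormal bases of $\CC^D$ with entries in $D^{-1/2}\{\pm1,\pm i\}$, such that vectors from different bases have inner product of modulus $D^{-1/2}$.
\end{proposition}
Bounding the row sums of the Gram matrix shows that any set $\mathcal S$ of these vectors satisfies
\begin{equation}\label{eq:gram}
\Big\|\sum_{e\in\mathcal S}ee^*\Big\|\le1+|\mathcal S|D^{-1/2}.
\end{equation}

\begin{proposition}[Two-source extractor~\cite{Bou,Rao}]\label{pro:ext}
There is $\gamma>0$ such that, for every large power of two $D$, a function $\Ext:[D]^2\to\{0,1\}^{\lfloor\gamma\log_2D\rfloor}$ with the following property is computable in time polynomial in $D$. If $s,s'$ are independent and neither takes any value with probability above $D^{-1/2+\gamma}$, then $\Ext(s,s')$ is within total variation distance $D^{-\gamma}$ of uniform.
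\end{proposition}

\begin{proposition}[PCP of proximity~\cite{BGHSV,DR}]\label{pro:pcp}
There are constants $Q_0$ and $\delta_0>0$ and a polynomial-time algorithm that maps a Boolean circuit to a list of constraints, each on $Q_0$ bits of the input and an auxiliary proof, with two properties. Every accepted input has a proof satisfying all constraints. If an input and a proof violate at most a $\delta_0$ fraction of the constraints, then the input is within relative Hamming distance $1/10$ of an accepted input.
\end{proposition}
We may assume $\delta_0\le1/10$.

\section{Hardness of approximating LOCC tasks}\label{sec:task}

Let $\Psi$ be a quantified Boolean formula with $n$ variables and a 3-CNF matrix of at most $n$ clauses. Deciding whether $\Psi$ is true is PSPACE-complete. By padding, we assume that $n$ is large compared with all constants.

\begin{theorem}\label{thm:task}
For every fixed $\epsilon\in(0,1)$, one can compute from $\Psi$ in polynomial time a task $(\rho,\{h_\lambda h_\lambda^*\})$, together with decompositions of the vectors $h_\lambda$, such that the following holds. If $\Psi$ is true, a protocol with polynomially many rounds is accepted with probability $1$. If $\Psi$ is false, then $\val^+\le\epsilon$.
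\end{theorem}

This gives part (i) of the main theorem. For part (ii), let $Z=\sum_\lambda\|h_\lambda\|^2$ and take the states $h_\lambda/\|h_\lambda\|$ with probabilities $\|h_\lambda\|^2/Z$. The optimal LOCC success probability is then $\val/Z$.

\subsection{A classical proof system}

\begin{lemma}\label{lem:ip}
Fix $\eta>0$. There are integers $N\ge n$, $L$ and $R_0$, polynomial in $n$, with the following property. For every field $\FF$ of characteristic two with $2N\le|\FF|\le2^n$, there is a polynomial-time verifier of transcripts $\cT=(m_1,r_1,\dots,m_N,r_N)$, where $m_t\in\{0,1\}^L$ and $r_t\in\FF$, and there are sets $\mathsf L(m)\subseteq\FF$ of size at most $R_0$, such that:
\begin{enumerate}
\item[(a)] If $\Psi$ is true, each $m_t$ can be chosen as a function of $r_1,\dots,r_{t-1}$ so that the verifier always accepts.
\item[(b)] If $\Psi$ is false, every accepted transcript has $r_t\in\mathsf L(m_t)$ for all but at most $\eta N$ rounds $t$.
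\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ip}.
\end{proof}

We will take $|\FF|$ polynomial in $n$. Let $\Sigma$ be a field of characteristic two with $nL\le|\Sigma|<2nL$. Regard $m\in\{0,1\}^L$ as the coefficient list of a polynomial, and let $\Enc(m)_\xi$ be its value at $\xi\in\Sigma$. The encodings of two different messages agree in less than a $1/n$ fraction of positions.

The \emph{symbol} of $\cT$ at $(t,\xi)$ is $(\Enc(m_t)_\xi,r_t)\in\Sigma\times\FF$. We call its components the \emph{letter} and the \emph{coin}. The \emph{word} of $\cT$ is the concatenation of the binary Hadamard encodings of all its symbols. It has polynomial length. Apply Proposition~\ref{pro:pcp} to a circuit that accepts exactly the words of accepted transcripts, and add a variable $Y_{t,\xi}\in\Sigma\times\FF$ for each $(t,\xi)$.

A \emph{test} $w$ consists of a pair $(t(w),\xi(w))$, a position in the Hadamard code, and one PCP constraint. It checks that constraint, and it checks that the input word agrees with the encoding of $Y_{t(w),\xi(w)}$ at that position. Let $W$ be the set of all tests. Each reads $Q=Q_0+2$ variables, counted with repetition.

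A \emph{label} of $w$ is a satisfying assignment to its variables. Its symbol is the value of $Y_{t(w),\xi(w)}$, and it \emph{matches} $\cT$ if this equals the symbol of $\cT$ at $(t(w),\xi(w))$. For each accepted $\cT$, some assignment has the symbols of $\cT$ and satisfies all tests. Conversely:

\begin{lemma}\label{lem:decode}
If an assignment violates at most a $\delta_0$ fraction of the tests, then at least half of its values $Y_{t,\xi}$ are the symbols of a single accepted transcript.
\end{lemma}
\begin{proof}
Its input word is within distance $1/10$ of the word of an accepted transcript, and within distance $\delta_0$ of the encoding of the values $Y_{t,\xi}$. Distinct Hadamard codewords have distance $1/2$. So at most a $2(1/10+\delta_0)\le1/2$ fraction of the symbols differ.
\end{proof}

\paragraph*{Stars}
Let $k$ be even. A label of a tuple $\bw\in W^k$ is a tuple of labels of its coordinates. Let $(w,z)$ denote a uniform test together with a uniform one of its $Q$ variables.

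A random \emph{star} has a \emph{centre} $(S,(z_j)_{j\in S})$, where $S\subset[k]$ is a uniform set of size $k/2$ and the $z_j$ are independent copies of $z$. It also has $q$ tuples in $W^k$. Given the centre, all their coordinates are independent: coordinate $j$ is distributed as $w$ given $z=z_j$ if $j\in S$, and is uniform otherwise. Thus each tuple is uniform in $W^k$. Labels of these tuples \emph{agree on the centre} if, for every $j\in S$, their $j$-th components give $z_j$ the same value.

\begin{lemma}\label{lem:agree}
For each $\bw\in W^k$, let $\cF(\bw)$ be a set of at most $\ell$ labels. Suppose that, for every accepted $\cT$, every $j$ and every choice of the coordinates other than $w_j$,
\begin{equation}\label{eq:evasive}
\Pr_{w_j}\big[\text{the $j$-th component of some label in $\cF(\bw)$ matches $\cT$}\big]\le2\eta .
\end{equation}
Then two given tuples of a random star have labels in $\cF$ that agree on the centre with probability at most $\ell^2(8\eta+c_0/k)$, where $c_0=4(Q^2+1)/\delta_0^2$.
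\end{lemma}
\begin{proof}
See Appendix~\ref{app:agree}.
\end{proof}

\subsection{Blocks and locks}

Our spaces have the form $A=\bigoplus_vA_v$ and $B=\bigoplus_vB_v$. We call $v$ a \emph{block}. Each $A_v$ and $B_v$ is a tensor product of registers. Fix a protocol and a block $v$. Let $a_u^v,b_u^v$ be the compressions of $a_u,b_u$ to $A_v,B_v$, and put
\[
P_v(u)=\frac{\tr a_u^v\,\tr b_u^v}{d_{A_v}d_{B_v}},\qquad
\hat a_u=\frac{a_u^v}{\tr a_u^v},\qquad \hat b_u=\frac{b_u^v}{\tr b_u^v}.
\]
There is a random path from the root to a leaf that visits each node $u$ with probability $P_v(u)$. We write $\EE_v$ for expectation over this path and ``end'' for its leaf. Nodes with $P_v(u)=0$ are ignored in all definitions involving $\hat a_u$ or $\hat b_u$.

In each step, one of $\hat a_u,\hat b_u$ stays fixed and the other keeps its conditional mean. Therefore bilinear functions of $(\hat a_u,\hat b_u)$ are martingales, and convex functions of either state are submartingales.

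A \emph{lock} has a set $X$ of \emph{choices}, a \emph{key} register $\CC^K$ held by one player, and a \emph{coin} register $\CC^D$ held by the other. Here $K,D$ are powers of two, $|X|\le K$ and $K^2\le D$. An \emph{opening} is a pair $o=(x,\kappa)\in X\times[K]$. Using Proposition~\ref{pro:mub}, fix mutually unbiased bases $\{e_{x,\kappa}\}_\kappa$ of $\CC^K$, one for each choice $x$. Also fix mutually unbiased bases $\{f_{o,r}\}_r$ of $\CC^D$, one for each opening $o$.

Suppose block $v$ contains a lock whose key is Alice's; the other case is symmetric. Using the reduced states on its two registers, put
\[
\alpha_u(o)=\ev{e_o}{\hat a_u},\qquad \beta_u(o,r)=\ev{f_{o,r}}{\hat b_u}.
\]
Fix a threshold $\theta$ with $1/\theta$ an integer. Along a path, an opening $o$ is \emph{recorded} at the first node where $\alpha_u(o)\ge\theta$, provided that it is among the first $2/\theta^2$ openings to reach the threshold. Ties are broken in a fixed order.

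\begin{lemma}\label{lem:lock}
Assume $K\ge4/\theta^2$ and $\sqrt D\ge K^2R$. Attach to each node a set $E_u\subseteq[D]$ of size at most $R$, and to some of the leaves an opening $o_u$ and a coin $r_u$. Say that such a leaf \emph{fails} if $o_u$ is not recorded on its path, or is recorded at a node $u'$ with $r_u\in E_{u'}$. Then
\[
\sum_{u\text{ fails}}P_v(u)\,\alpha_u(o_u)\,\beta_u(o_u,r_u)\le4\theta .
\]
\end{lemma}
\begin{proof}
Let $\tau(o)$ be the first node with $\alpha_u(o)\ge\theta$, or the leaf if there is none. Leaves whose opening never reaches the threshold contribute at most $\theta$.

By~\eqref{eq:gram}, $\sum_o(\alpha_u(o)-K^{-1/2})_+\le1$ at every node. Each summand is a submartingale, so
\[
\EE_v\sum_o\big(\alpha_{\tau(o)}(o)-K^{-1/2}\big)_+\le1 .
\]
Hence the expected number of openings that reach the threshold is at most $2/\theta$. By Markov's inequality, paths on which more than $2/\theta^2$ do so contribute at most $\theta$.

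Define the convex function $g_u(o)=\max_{|E|\le R}\sum_{r\in E}\beta_u(o,r)$ of $\hat b_u$. By optional stopping, the remaining failing leaves contribute at most
\[
\sum_o\EE_v\Big[\alpha_{\rm end}(o)\sum_{r\in E_{\tau(o)}}\beta_{\rm end}(o,r)\Big]
\le\sum_o\EE_v\big[\alpha_{\tau(o)}(o)\,g_{\tau(o)}(o)\big].
\]
Now consider $(\theta-\alpha_u(o))\,g_u(o)$, stopped at $\tau(o)$. Alice's moves preserve its mean. Bob's moves cannot decrease its mean, because the first factor is positive before $\tau(o)$. At the root it is nonnegative, since $\alpha(o)=1/K$ there. Thus
\[
\EE_v\big[\alpha_{\tau(o)}(o)\,g_{\tau(o)}(o)\big]\le\theta\,\EE_v\,g_{\tau(o)}(o)\le\theta\,\EE_v\,g_{\rm end}(o).
\]
Finally, $\sum_og_{\rm end}(o)\le1+K^2R/\sqrt D\le2$ by~\eqref{eq:gram}. The three contributions sum to at most $4\theta$.
\end{proof}

\subsection{The task}

\paragraph*{Parameters}
Put $q=\lceil3/\epsilon\rceil$, $\theta=1/(36q^2)$ and $\ell=4q/\theta^2$. Choose a constant $\eta>0$ and an even constant $k$ such that
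\begin{equation}\label{eq:param}
q^2\ell^2(8\eta+c_0/k)\le\theta .
\end{equation}
This fixes $N,L,R_0$ and $\Sigma$. Put $\ell'=\ell+2qk^2/\theta^2$ and $R_1=\lceil2\ell'/\eta\rceil R_0$. Choose $\FF$ of polynomial size with $\sqrt{|\FF|}\ge|\Sigma|^2R_1$ and $|\FF|\ge2N$. This fixes $W$.

There are polynomially many stars. The probability that some tuple of a random star has two coordinates from the same round is at most $qk^2/N$. Discarding those stars and rounding probabilities gives a polynomial-size list $C$ of stars whose uniform distribution is within total variation distance $\theta$ of a random star. We take $|C|$ to be a power of two and index the list by bit strings.

The blocks are the triples $v=(i,h,\bw)\in[q]\times[q]\times W^k$ for which the number $n_v$ of entries of $C$ with $h$-th tuple $\bw$ is positive. We call $i$ the \emph{type} of $v$. Let $V$ be the set of blocks and put $\pi_v=n_v/(q^2|C|)$, so that $\sum_v\pi_v=1$.

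Choose a polynomially bounded power of two $K\ge4/\theta^2$ that bounds the number of labels of every tuple. Then choose a polynomially bounded power of two $D$ with
\begin{equation}\label{eq:D}
D^{\gamma/2}\ge\max\{|C|^2,\ K^2|V|/\theta\}.
\end{equation}
Truncate the output of $\Ext$ so that it indexes $C$.

\paragraph*{Registers}
Block $(i,h,\bw)$ contains the following registers.
\begin{itemize}
\item For each $j\in[k]$, a \emph{small lock} with choices $\Sigma$. Alice holds its key, of dimension $|\Sigma|$. Bob holds its coin, which takes values in $\FF$.
\item Two \emph{large locks} with dimensions $K$ and $D$, whose choices are the labels of $\bw$. In the first, Bob holds the key and Alice holds the coin, called $s_i$. In the second, Alice holds the key and Bob holds the coin, called $s_i'$.
\item For each $i'\ne i$, three \emph{plain registers} with their standard bases. Alice holds $s_{i'}\in[D]$. Bob holds $s'_{i'}\in[D]$ and $p_{i'}\in\{0,1\}^{\log_2|C|}$.
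\end{itemize}
The state of the task is
\[
\rho=\sum_{v\in V}\pi_v\,\frac{I_{A_v}\otimes I_{B_v}}{d_{A_v}d_{B_v}} .
\]

\paragraph*{Answers}
An answer $\lambda$ specifies $(s_i,s_i',p_i)$ for each $i\in[q]$. These values select $q$ stars from $C$, namely
\[
c_i=\Ext(s_i,s_i')\oplus p_i .
\]
Let $V_\lambda$ consist of the $q^2$ blocks $(i,h,\bw)$ in which $\bw$ is the $h$-th tuple of $c_i$. For each of these blocks, $\lambda$ also specifies a label of $\bw$, a key for every lock, and a sign $\varsigma_v=\pm1$. The $q$ labels belonging to each star must agree on its centre. There are polynomially many answers. If there are none, the next subsection shows that $\Psi$ is false, and we output a fixed no-instance.

For $v\in V_\lambda$, the answer determines a unit vector in every register of $v$. The large locks use the label as their choice, and the values $s_i,s_i'$ as their coins. The $j$-th small lock takes its choice and coin from the letter and coin of the label's $j$-th component. The plain registers take the specified values. Let $e_{\lambda,v}\in A_v$ and $f_{\lambda,v}\in B_v$ be the tensor products of these vectors, and set
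\[
\psi_\lambda=\frac1q\sum_{v\in V_\lambda}\varsigma_v\,e_{\lambda,v}\otimes f_{\lambda,v},\qquad h_\lambda=\rho^{1/2}\psi_\lambda .
\]
Since $\psi_\lambda$ is a unit vector, $h_\lambda h_\lambda^*\preceq\rho$. The decomposition of $h_\lambda$ has one term for each $v\in V_\lambda$.

\subsection{Completeness}

Assume that $\Psi$ is true. Suppose a player selects at most one register in each block, all of the same dimension $d$, and a basis of each. The player can then measure them \emph{simultaneously}. The effect of outcome $r$ is block diagonal: it is the projector on the $r$-th basis vector in blocks with a selected register, and $I/d$ in the other blocks. If these registers have not been measured before, the outcome is uniform under every $P_v$.

For $t=1,\dots,N$, the players compute $m_t$ from Lemma~\ref{lem:ip}(a). Alice simultaneously measures the keys of all small locks with $t(w_j)=t$, using the choices $\Enc(m_t)_{\xi(w_j)}$. Each block has at most one such lock. Bob then simultaneously measures their coins in the corresponding bases, and his outcome is $r_t$.

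The resulting transcript is accepted. It yields an assignment that satisfies all tests, and hence a label for every tuple. These labels agree on all centres, and their symbols are the ones used in the small locks. With these labels as choices, each player simultaneously measures his or her keys of the large locks. Then, for each $i$, Alice simultaneously measures $s_i$ and Bob simultaneously measures $s_i'$. They use the lock bases in blocks of type $i$ and the standard basis elsewhere.

Next Bob makes a measurement with outcome $(p_1,\dots,p_q)$. On block $v=(i,h,\bw)$, its effect is $1/n_v$ times the projector on $(p_{i'})_{i'\ne i}$ if $\bw$ is the $h$-th tuple of $c_i$, and is zero otherwise. These effects sum to the identity by the definition of $n_v$.

The node $u$ now reached specifies an answer $\lambda$, apart from its signs. We have
\[
a_u=\sum_{v\in V}\varphi_v\varphi_v^*,\qquad b_u=\sum_{v\in V_\lambda}\chi_v\chi_v^*,
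\]
where $\varphi_v\in A_v$, and for $v\in V_\lambda$ the vectors $\varphi_v,\chi_v$ are positive multiples of $e_{\lambda,v},f_{\lambda,v}$. All outcomes before the last one were uniform in every block, so $P_v(u)$ is proportional to $1/n_v$ on $V_\lambda$. Therefore $\pi_vP_v(u)$ is constant on $V_\lambda$.

Finally, Alice splits $a_u$ as the average of $\varphi\varphi^*$ over all signed sums $\varphi=\sum_v\pm\varphi_v$. Bob does the same with $\chi=\sum_v\pm\chi_v$. They answer with the products of their signs. The vector $\rho^{1/2}(\varphi\otimes\chi)$ is then a multiple of $\psi_\lambda$. So $\tr[H_\lambda(a\otimes b)]=\tr[\rho(a\otimes b)]$ at every leaf, and the acceptance probability is $1$. The protocol has $2N+O(q)$ moves on each path.

\subsection{Soundness}

Assume that $\Psi$ is false, and fix a protocol with answers. For a leaf $u$ with answer $\lambda$, put
\[
\nu_v(u)=P_v(u)\,\ev{e_{\lambda,v}}{\hat a_u}\,\ev{f_{\lambda,v}}{\hat b_u}\quad\text{if }v\in V_\lambda,
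\]
and $\nu_v(u)=0$ otherwise. Each $\nu_v$ is a measure on leaves of total mass at most $1$. The sum in~\eqref{eq:valplus} equals
\begin{equation}\label{eq:payoff}
\frac1{q^2}\sum_u\Big(\sum_{v\in V_{\lambda(u)}}\sqrt{\pi_v\nu_v(u)}\Big)^2 .
\end{equation}
Omitting some registers from the two overlaps can only increase $\nu_v(u)$. So Lemma~\ref{lem:lock} bounds the $\nu_v$-measure of the leaves that fail for any one lock. We use threshold $\theta$ in the large locks and $\theta/k$ in the small locks.

Fix a type $i$. The next definitions are made separately for each type. Each depends only on the path up to the current node.

\paragraph*{Fresh labels}
A label of $\bw$ is \emph{recorded} once it is the choice in a recorded opening of a large lock of some block $(i,h,\bw)$. On any path, each tuple has at most $\ell$ recorded labels.

A letter $x\in\Sigma$ is \emph{announced} at $(\bw,j)$ at the first node where either of two things happens: it is the choice in a recorded opening of the $j$-th small lock of some block $(i,h,\bw)$, or it is the $j$-th letter of a recorded label of $\bw$. On any path, at most $\ell'$ letters are announced at $(\bw,j)$.

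The \emph{fibre} of $(\bw,j)$ is the set of tuples $\bw'$ that equal $\bw$ outside coordinate $j$ and have $t(w_j')=t(w_j)$. A message $m$ is a \emph{candidate} for this fibre at node $u$ if, for at least an $\eta$ fraction of its tuples $\bw'$, the letter $\Enc(m)_{\xi(w'_j)}$ has been announced at $(\bw',j)$ by node $u$. Put
\[
E_u(\bw,j)=\bigcup_{\text{candidates }m}\mathsf L(m).
\]
These sets increase along every path.

Consider a recorded label of $\bw$ with symbols $(x_j,r_j)_{j\in[k]}$. It is \emph{fresh} if $r_j\notin E_{u_j}(\bw,j)$ for all $j$, where $u_j$ is the node at which $x_j$ was announced at $(\bw,j)$. Freshness is decided by the time the label is recorded. A star has \emph{passed} by node $u$ if two of its tuples have fresh labels, recorded by $u$, that agree on the centre.

\begin{lemma}\label{lem:pass}
We always have $|E_u(\bw,j)|\le R_1$. On every path, at most $2\theta|C|$ entries of $C$ pass.
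\end{lemma}
\begin{proof}
Give each pair consisting of a tuple in the fibre and a letter announced for it weight $1/|\text{fibre}|$. The total weight is at most $\ell'$. Each candidate accounts for weight at least $\eta$, and two candidates share weight at most $1/n$. So $g$ candidates force $g\eta-g^2/n\le\ell'$. For large $n$ this is false at $g=\lceil2\ell'/\eta\rceil$, which proves the first claim.

Let $\cF(\bw)$ be the set of fresh labels on the path. We verify~\eqref{eq:evasive}. Fix an accepted $\cT$, an index $j$, the other coordinates, and a round $t$ with $r_t\in\mathsf L(m_t)$. Suppose that at least an $\eta$ fraction of the tuples in the corresponding fibre have a fresh label whose $j$-th component matches $\cT$. Among them, take one for which the letter of this component was announced last. At that node $m_t$ is a candidate, so $r_t\in E_u(\bw,j)$. This contradicts freshness.

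By Lemma~\ref{lem:ip}(b), the remaining rounds form at most an $\eta$ fraction, so~\eqref{eq:evasive} holds. By Lemma~\ref{lem:agree} and~\eqref{eq:param}, a random star passes with probability at most $\theta$. Replacing it by a uniform entry of $C$ adds at most $\theta$.
\end{proof}

\paragraph*{Revealed values}
Let $v$ have type different from $i$, so that $s_i,s_i',p_i$ are plain registers of $v$. Let $\alpha_u(s)$ and $\beta_u(s',p)$ be the distributions of these registers in $\hat a_u$ and $\hat b_u$. Put $G=D^{(1-\gamma)/2}$. Call $s$ \emph{heavy} for $v$ at $u$ if $\alpha_u(s)>1/G$. Call $s'$ heavy if $\sum_p\beta_u(s',p)>1/G$.

Let $U_u$ be the union, over all such $v$, of the first $\lfloor G/\theta\rfloor$ values $s$ that have become heavy for $v$ by node $u$, with ties broken in a fixed order. Define $U_u'$ in the same way for $s'$. These sets increase along paths and have size at most $R_2=|V|G/\theta$. By~\eqref{eq:D}, $\sqrt D\ge K^2R_2$.

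Call a leaf \emph{$i$-exceptional} if its path contains a node $u$ by which the star $c_i$ of its answer has passed, while $s_i\notin U_u$ and $s_i'\notin U_u'$.

\begin{lemma}\label{lem:exc}
For every block $v$ of type different from $i$, the $i$-exceptional leaves have $\nu_v$-measure at most $6\theta$.
\end{lemma}
\begin{proof}
The martingale $\alpha_u(s)$ is nonnegative and starts at $1/D$, so $s$ becomes heavy with probability at most $G/D$. Thus more than $G/\theta$ values become heavy for $v$ with probability at most $\theta$. The same holds for $s'$. Discard these two events, at cost $2\theta$. On the remaining paths, values outside $U_u$ and $U_u'$ are not heavy for $v$ at $u$.

Let $\alpha,\beta$ be nonnegative vectors on $[D]$ with entries at most $1/G$ and masses $|\alpha|,|\beta|\le1$. For every output $c$,
\[
\sum_{\Ext(s,s')=c}\alpha(s)\beta(s')\le\frac{|\beta|}{|C|}+D^{-\gamma/2}.
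\]
This is immediate if either mass is below $D^{-\gamma/2}$. Otherwise Proposition~\ref{pro:ext} applies to the normalized vectors.

Let $J_u(c)$ be the set of triples $(s,s',p)$ with $\Ext(s,s')\oplus p=c$ and with neither $s$ nor $s'$ heavy for $v$ at $u$. Applying the last bound for each $p$ and using~\eqref{eq:D} gives
\begin{equation}\label{eq:hidden}
\sum_{(s,s',p)\in J_u(c)}\alpha_u(s)\beta_u(s',p)\le\frac1{|C|}+|C|D^{-\gamma/2}\le\frac2{|C|}.
\end{equation}

Let $\tau(c)$ be the first node by which $c$ has passed. The remaining exceptional leaves have $\nu_v$-measure at most
\[
\sum_{c}\EE_v\Big[\mathbf 1[c\text{ passes}]\sum_{(s,s',p)\in J_{\tau(c)}(c)}\alpha_{\rm end}(s)\beta_{\rm end}(s',p)\Big].
\]
Each product $\alpha_u(s)\beta_u(s',p)$ is a martingale, so we may evaluate it at $\tau(c)$. By~\eqref{eq:hidden} and Lemma~\ref{lem:pass}, the sum is at most $(2/|C|)\cdot2\theta|C|=4\theta$.
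\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:task}]
It remains to bound~\eqref{eq:payoff}. For a block $v=(i,h,\bw)$, apply Lemma~\ref{lem:lock} to its $j$-th small lock with the sets $E_u(\bw,j)$. Apply it to the two large locks with the sets $U_u$ and $U_u'$, respectively. Call $v\in V_{\lambda(u)}$ \emph{regular} at a leaf $u$ if the leaf fails for none of these locks. The leaves at which $v$ is irregular have $\nu_v$-measure at most $k\cdot4\theta/k+8\theta=12\theta$.

Suppose that $v$ is regular, and consider its label in the answer. Each letter $x_j$ is announced no later than the node at which its small lock records the answer's opening. At that node $r_j\notin E_u(\bw,j)$. Since these sets increase, the label is fresh. The label is also recorded in both large locks. At the earlier of the two nodes where they record the answer's openings, $s_i\notin U_u$ and $s_i'\notin U_u'$.

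Consequently, \emph{if two blocks of type $i$ are regular at a leaf, then the leaf is $i$-exceptional}. Indeed, their labels agree on the centre, so $c_i$ has passed as soon as both labels are recorded.

Call a pair $(u,v)$ with $v\in V_{\lambda(u)}$ \emph{bad} if $v$ is irregular at $u$, or if $u$ is $i$-exceptional for some $i$ other than the type of $v$. By Lemma~\ref{lem:exc},
\[
\sum_{\text{bad }(u,v)}\pi_v\nu_v(u)\le12\theta+6q\theta\le18q\theta .
\]
At each leaf, at most $q$ of the $q^2$ blocks are not bad. If the leaf is $i$-exceptional for some $i$, they all have type $i$. Otherwise there is at most one of each type. Split the inner sum of~\eqref{eq:payoff} into its bad and other terms. By Cauchy--Schwarz, \eqref{eq:payoff} is at most
\[
\frac2{q^2}\big(q+q^2\cdot18q\theta\big)=\frac3q\le\epsilon .\qedhere
\]
\end{proof}

\section{Hardness of approximating channel fidelity}\label{sec:channel}

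We now replace the referee by a channel. The players will share an additional entangled state, and we must show that it does not help them with the task.

\begin{theorem}\label{thm:channel}
Fix $\epsilon\in(0,1)$. Given a task with decomposed vectors $h_\lambda$ and $Z=\sum_\lambda\|h_\lambda\|^2>0$, one can construct in polynomial time a channel $\cN$ and a polynomially bounded integer $M$ such that
\[
\frac{\val}{Z}\le\Ftw(\cN,M)\le\frac{4\val^++2\epsilon}{Z}.
\]
\end{theorem}

Together with Theorem~\ref{thm:task}, this separates $\Ftw\ge1/Z$ from $\Ftw\le6\epsilon/Z$. The number $Z$ is at most the number of answers. We may replace $\cN$ by a channel with rational Choi matrix at diamond distance at most $\epsilon/Z$: mix in a little completely depolarizing noise, round the entries, and correct the partial trace. This changes $\Ftw$ by at most $\epsilon/Z$. Since $\epsilon$ is arbitrary, part (iii) of the main theorem follows.

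\begin{proof}[Proof of Theorem~\ref{thm:channel}]
Let $\Lambda$ be the number of answers, so $Z\le\Lambda$. Put $r=(\Lambda d_A)^2$, and choose a polynomially bounded prime $M>r\Lambda/\epsilon+2$. Identify the answers with $2,\dots,\Lambda+1\in\mathbb Z_M$. Let $A',B',B''$ be copies of $\CC^M$. Since $\lambda\ne\pm1$, the formula
\[
V_\lambda\ket{i,j}=\ket{i+\lambda j,\ \lambda i+j}
\]
defines a unitary on $B'B''$. Consider the state
\[
\sigma=\frac1Z\sum_\lambda h_\lambda h_\lambda^*\otimes V_\lambda\Big(\Phi_{A'B'}\otimes\frac{I_{B''}}M\Big)V_\lambda^* ,
\]
of which Alice holds $AA'$ and Bob holds $BB'B''$.

Let $\cN$ prepare $\sigma$, perform a generalized Bell measurement on its input and $AA'$, and output $BB'B''$ together with the outcome. As in~\cite{BDSW}, the channel and the state are equivalent resources. One copy of $\sigma$ simulates $\cN$ by LOCC. Conversely, sending half of a maximally entangled state through $\cN$ produces $\sigma$, up to a unitary on Alice's side that Bob can report to her. So $\Ftw(\cN,M)$ is the best overlap with $\Phi$ obtainable from $\sigma$ by LOCC.

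For the lower bound, the players run a protocol for the task on $AB$. On answer $\lambda$, Bob applies $V_\lambda^*$ and discards $B''$. Counting only the term $\lambda$ of $\sigma$ gives $\val/Z$.

For the upper bound, refine a given protocol so that each leaf has single Kraus operators $\mathsf K:AA'\to\CC^M$ and $\mathsf M:BB'B''\to\CC^M$. The contribution of this leaf is $\|\langle\Phi|(\mathsf K\otimes\mathsf M)\sigma^{1/2}\|^2$. Taking normalized partial traces at all nodes gives a protocol on $AB$, whose leaf operators are
\[
a=\frac1M\tr_{A'}\mathsf K^*\mathsf K,\qquad b=\frac1{M^2}\tr_{B'B''}\mathsf M^*\mathsf M .
\]

Let $\Pi$ project onto $r$ eigenvectors of $\mathsf K\mathsf K^*$ with the largest eigenvalues, and put $\mathsf K_0=(I-\Pi)\mathsf K$. The contribution of $\mathsf K$ is at most twice the sum of those of $\Pi\mathsf K$ and $\mathsf K_0$. Since $\|(\Pi\otimes I)\ket\Phi\|^2=r/M$, the contribution of $\Pi\mathsf K$ is at most $r/M$ times the probability of the leaf. Summed over leaves, this is at most $\epsilon/Z$.

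It remains to bound the contributions of $\mathsf K_0$. The eigenvalues of $\mathsf K_0\mathsf K_0^*$ are at most $M\tr(a)/r$ and sum to at most $M\tr a$. Thus
\begin{equation}\label{eq:flat}
\|\mathsf K_0\mathsf K_0^*\|_2\le\frac{M\tr a}{\Lambda d_A}.
\end{equation}
Define $S_\lambda:A\otimes\CC^M\to\CC^M\otimes B'B''$ by
\[
S_\lambda(\varphi\otimes\ket j)=\sum_i\mathsf K_0(\varphi\otimes\ket i)\otimes V_\lambda\ket{i,j}.
\]
Then $S_\lambda^*S_\lambda\preceq Ma\otimes I$. For $\lambda\ne\lambda'$, the equation $V_\lambda\ket{i,j}=V_{\lambda'}\ket{i',j'}$ determines $(i,i')$ from $(j,j')$ and conversely, because both linear systems have determinant $\pm(\lambda-\lambda')$. So the entries of $S_\lambda^*S_{\lambda'}$ are a rearrangement of those of $\mathsf K_0^*\mathsf K_0$, and its operator norm is at most the right side of~\eqref{eq:flat}. For $S=[S_\lambda]_\lambda$ we obtain
\[
S^*S\preceq M\bigoplus_\lambda(a'\otimes I),\qquad\text{where } a'=a+\frac{\tr a}{d_A}I .
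\]
Hence $S_\lambda=\sqrt M\,\Gamma_\lambda(a'^{1/2}\otimes I)$ for some contraction $\Gamma=[\Gamma_\lambda]_\lambda$.

For $\chi\in B$, let $m(\chi)\in\CC^M\otimes B'B''$ list the entries of the matrix $\mathsf M(\chi\otimes I)$. Then $\|m(\chi)\|^2=M^2\ev{\chi}{b}$. Define $b_\lambda\succeq0$ by $\|\Gamma_\lambda^Tm(\chi)\|^2=M^2\ev{\chi}{b_\lambda}$. Since $\Gamma$ is a contraction, $\sum_\lambda b_\lambda\preceq b$. By Cauchy--Schwarz,
\[
\sum_j\big|m(\chi)^TS_\lambda(\varphi\otimes\ket j)\big|^2\le M^3\,\|a'^{1/2}\varphi\|^2\,\|b_\lambda^{1/2}\chi\|^2 .
\]
Expanding $\sigma$ and using the triangle inequality in $v$, the contribution of $\mathsf K_0$ is
\[
\frac1{ZM^3}\sum_{\lambda,j}\Big|\sum_vm(\chi_{\lambda,v})^TS_\lambda(\varphi_{\lambda,v}\otimes\ket j)\Big|^2
\le\frac1Z\sum_\lambda\Big(\sum_v\|a'^{1/2}\varphi_{\lambda,v}\|\,\|b_\lambda^{1/2}\chi_{\lambda,v}\|\Big)^2 .
\]

The map $a\mapsto a'/2$ is linear, positive and unital. Applying it at every node therefore gives another protocol on $AB$. Extend each leaf by a move in which Bob splits $b$ into the operators $b_\lambda$ and a remainder, and answers $\lambda$ on outcome $b_\lambda$. By~\eqref{eq:valplus}, the contributions of $\mathsf K_0$ sum to at most $2\val^+/Z$. The total fidelity is at most $2\epsilon/Z+4\val^+/Z$.
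\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:ip}}\label{app:ip}

We recall the standard arithmetization~\cite{Sha,She}. The matrix of $\Psi$ is represented on $\{0,1\}^n$ by a product of clause polynomials, of degree at most $3n$. For a polynomial $f$ and a variable $x_i$, let $f^0,f^1$ be its restrictions to $x_i=0,1$. Use the three operations
\[
f\mapsto(1-x_i)f^0+x_if^1,\qquad f\mapsto f^0f^1,\qquad f\mapsto1-(1-f^0)(1-f^1).
\]
Eliminate the quantifiers from the inside out, with the second operation for $\forall$ and the third for $\exists$. Before each elimination, apply the first operation to every variable.

This gives polynomials $f_T,\dots,f_0$ on $\FF^n$ of degree at most $3n$, where $T=n(n+1)$. The polynomial $f_T$ is explicit, and $f_0$ is the constant truth value of $\Psi$. For $l<T$,
\[
f_l(z)=\Gamma_l\big(z,f_{l+1}(z^0),f_{l+1}(z^1)\big),
\]
where $\Gamma_l$ is explicit and $z^b$ is $z$ with one coordinate, depending on $l$, set to $b$.

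Put $N=\max\{n,\lceil T/\eta\rceil\}$ and fix distinct elements $\omega_{t,b}\in\FF$ for $t\in[N]$ and $b\in\{0,1\}$. For \emph{every} level $l=0,\dots,T$, the message $m_t$ contains a curve $\zeta_{t,l}:\FF\to\FF^n$ of degree less than $2N$ and a univariate polynomial $g_{t,l}$ of degree at most $6nN$. Allowing $n$ bits per field element fixes $L$. The verifier rejects malformed messages and checks two conditions.
\begin{enumerate}
\item For all $t$, $g_{t,0}=1$ and $g_{t,T}=f_T\circ\zeta_{t,T}$.
\item For all $t<t'$ and $l<T$, with $z=\zeta_{t,l}(r_t)$, we have $\zeta_{t',l+1}(\omega_{t,b})=z^b$ for $b=0,1$, and
\[
g_{t,l}(r_t)=\Gamma_l\big(z,\ g_{t',l+1}(\omega_{t,0}),\ g_{t',l+1}(\omega_{t,1})\big).
\]
\end{enumerate}

If $\Psi$ is true, interpolate each curve through the at most $2(N-1)$ points required by earlier rounds, and put $g_{t,l}=f_l\circ\zeta_{t,l}$. This proves (a).

Call level $l$ of a message \emph{false} if $g_l\ne f_l\circ\zeta_l$ as polynomials. Let $\mathsf L(m)$ be the set of roots of $g_l-f_l\circ\zeta_l$ over all false levels of $m$, or the empty set if $m$ is malformed. Its size is at most $R_0=6nN(T+1)$.

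Suppose that $\Psi$ is false and that a transcript is accepted. By the first condition, level $0$ is false in every round and level $T$ is never false. If level $l$ is false in round $t$ and $r_t\notin\mathsf L(m_t)$, then $g_{t,l}(r_t)\ne f_l(z)$. By the second condition, level $l+1$ is then false in \emph{every} later round. If there were rounds $t_0<\dots<t_T$ with $r_{t_l}\notin\mathsf L(m_{t_l})$, induction would make level $T$ false in round $t_T$. So there are at most $T\le\eta N$ such rounds, which proves (b). \qed

\section{Proof of Lemma~\ref{lem:agree}}\label{app:agree}

Write $\cF$ as a union of $\ell$ partial functions from tuples to labels, and let $F$ be one of them. Given a centre and a list $\alpha$ of values for $(z_j)_{j\in S}$, let $\mathcal A$ be the event that $F(\bw)$ is defined and has these values. Let $p$ be the probability of $\mathcal A$, given the centre. It suffices to prove
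\begin{equation}\label{eq:collision}
\EE\sum_\alpha p^2\le8\eta+c_0/k,
\end{equation}
where the expectation is over centres. Cauchy--Schwarz then gives the same bound for the agreement of any two of the partial functions, and a union bound finishes the proof.

Fix a centre, a list $\alpha$ and an index $j\notin S$. For a test $w$ and an assignment $x$ to its variables, put
\[
g(w,x)=\Pr[\mathcal A,\ F(\bw)_j=x\mid w_j=w],\qquad g(w)=\sum_xg(w,x).
\]
Thus $\EE_wg(w)=p$, and $g(w,x)=0$ unless $x$ satisfies $w$. For a variable $z$ and a value $b$, put
\[
G(z,b)=\EE_{w\mid z}\sum_{x:\,x(z)=b}g(w,x).
\]
We use two error terms,
\[
\Delta_1=\operatorname{Var}_wg(w),\qquad \Delta_2=\EE_z\sum_{b\ne b'}G(z,b)G(z,b').
\]

Given the centre, the coordinates of $\bw$ are independent. So the centred conditional expectations of $\mathbf 1_{\mathcal A}$ on different coordinates are orthogonal, and $\sum_{j\notin S}\Delta_1\le p$. Averaging over the centre and a uniform $j\notin S$ gives $\EE\sum_\alpha\Delta_1\le2/k$.

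Next, draw two tuples independently from the enlarged centre on $S\cup\{j\}$. Then $\EE\sum_\alpha\Delta_2$ is the probability that both have labels under $F$, and that $j$ is the only position of this centre where the labels disagree. Given the enlarged centre and the tuples, $j$ is uniform in $S\cup\{j\}$. Hence $\EE\sum_\alpha\Delta_2\le2/k$.

Let $y(z)$ maximize $G(z,\cdot)$, and put $d(z)=\sum_{b\ne y(z)}G(z,b)$. Then
\[
d(z)^2\le d(z)\sum_bG(z,b)\le\sum_{b\ne b'}G(z,b)G(z,b'),
\]
so $\EE_zd(z)\le\sqrt{\Delta_2}$. A union bound over the $Q$ variables of a test gives
\[
\EE_w\big|g(w,y|_w)-p\big|\le Q\,\EE_zd(z)+\EE_w|g(w)-p|\le e,\qquad e:=Q\sqrt{\Delta_2}+\sqrt{\Delta_1}.
\]

Suppose $p>e/\delta_0$. A test violated by $y$ has $g(w,y|_w)=0$, so $y$ violates at most a $\delta_0$ fraction of the tests. By Lemma~\ref{lem:decode}, there is an accepted $\cT$ whose symbol equals that of $y|_w$ for at least half of the tests $w$. So $F(\bw)_j$ matches $\cT$ with probability at least $p/2-e\ge p/4$. Since $w_j$ is uniform and independent of the other coordinates, \eqref{eq:evasive} bounds this probability by $2\eta$.

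Thus $p\le8\eta$ or $p\le e/\delta_0$. In both cases,
\[
p^2\le8\eta p+\frac2{\delta_0^2}\big(Q^2\Delta_2+\Delta_1\big).
\]
Summing over $\alpha$ and averaging over the centre and $j$ proves~\eqref{eq:collision}. \qed

\end{document}
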